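# Every cone with linearly independent generators has exponentially many positive faces for some vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

A face of a cone is positive for a vector $b$ if the orthogonal projection of $b$ onto its span lies in its relative interior. The finite termination of the projection algorithm of Li and Zhang rests on counting such faces, and we ask whether a cone can have few of them for all $b$. For every cone with $n$ linearly independent generators, we prove that some $b$ has at least $e^{n/(2e)}>1.2^n$ positive faces. For each $1\le k\le n$, some $b$ has at least $(n/(2k))^k$ positive faces of dimension $k$. In the other direction, we construct such cones on which no $b$ has more than $\varphi^{n+o(n)}$ positive faces, where $\varphi$ is the golden ratio.

**Mathematics Subject Classifications:** 90C20, 52B05, 65K05

**Key words.** finitely generated cone, positive face, orthogonal projection, volume sampling

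## 1. Introduction

Let $A=(a_1,\dots,a_n)\in\mathcal R^{m\times n}$ have full column rank, and let $b\in\mathcal R^m$. The point of $cone(A)=\{Ax\mid x\in\mathcal R^n_+\}$ nearest to $b$ is found by solving

$$\min_{x\in\mathcal R^n_+}\ \|Ax-b\|_2^2. \tag{1.1}$$

Each index set $\vartheta\subseteq\{1,\dots,n\}$ determines a column submatrix $A_\vartheta$ and a face $cone(A_\vartheta)$. Following Li and Zhang [8], we call this face, and also $\vartheta$, *positive* for $b$ if all entries of $A_\vartheta^+b=(A_\vartheta^\top A_\vartheta)^{-1}A_\vartheta^\top b$ are strictly positive. The empty set is counted as positive.

The positive faces are exactly the optimal faces of the $2^n$ subproblems obtained from (1.1) by deleting columns. Indeed, an optimal face is positive by the optimality conditions, and a positive face is optimal for its own subproblem.

The algorithm in [8] moves from one positive face to another, and its termination is proved by showing that no positive face recurs between two restarts. It is natural to ask how good such a count can be on a favourable cone. Let $N(A,b)$ be the number of positive faces, let $N_k(A,b)$ be the number of those of dimension $k$, and put

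$$N(A)=\max_b N(A,b),\qquad N_k(A)=\max_b N_k(A,b).$$

*How small can $N(A)$ be? In particular, can it be polynomial in $n$?*

We have not found this question in the literature, but three lines of work are close to it.

First, a vector $b$ making all faces positive corresponds to an $n$-step vector of $A^\top A$ in the sense of Pang and Chandrasekaran [14]. Such a vector exists only when $A^\top A$ is a hidden Minkowski matrix [11]. For a general cone, the choice $a_i^\top b=\|a_i\|_2$ makes all faces of dimension at most two positive, which gives only a quadratic bound.

Second, the concurrent normals problem for polytopes counts a more restricted kind of perpendicular, drawn from an interior point. The general lower bounds listed in [15, Section 5] are linear in the dimension.

Third, the first selection lemma of Bárány [2] finds a point lying in many full-dimensional simplices spanned by a point set. Its constant was improved by Gromov [7], and the sharp constant has recently been obtained by Norin [13]. In our notation this lemma concerns $k$-subsets of $n$ vectors in $\mathcal R^k$, where no projection takes place. In Problem (1.1), by contrast, $b$ is projected onto a different subspace for each face.

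In this paper we show that polynomial counts are impossible. Every full-column-rank matrix $A$, whatever its condition number, satisfies

$$N_k(A)\ge\Big(\frac n{2k}\Big)^k\ge(2e)^{-k}\binom nk\quad(1\le k\le n),\qquad N(A)\ge e^{n/(2e)}. \tag{1.2}$$

We also show that the trivial bound $2^n$ can be beaten exponentially, for all $b$ at once. For generic square matrices whose rows decrease fast enough in size, we determine $N(A)$ up to a subexponential factor in terms of vertex numbers of polyhedra. If $\nu(n)$ is the minimum of $N(A)$ over full-column-rank matrices with $n$ columns, the two results give

$$1.2019\ldots=e^{1/(2e)}\le\lim_{n\to\infty}\nu(n)^{1/n}\le\varphi=\frac{1+\sqrt5}2. \tag{1.3}$$

These results count faces. They are not lower bounds on running time, since an algorithm need not visit every positive face.

Section 2 proves (1.2). Section 3 gives the construction and proves (1.3), and Section 4 states what remains open.

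## 2. A lower bound for all cones

Let $\theta=\{1,\dots,n\}$. We write $1_\vartheta$ for the indicator vector of $\vartheta\subseteq\theta$ and $\Pi_\vartheta=A_\vartheta A_\vartheta^+$ for the orthogonal projector onto the range of $A_\vartheta$. The symbols $\succeq$ and $\succ$ compare vectors entrywise, while $\le$ between symmetric matrices is the semidefinite order.

Up to Theorem 2.5 we assume only that $A$ has nonzero columns and rank at least $k\ge1$. Let $\mathcal B_k$ be the family of $k$-subsets of $\theta$ whose columns are linearly independent, and let $N_k(A,b)$ count the sets $\vartheta\in\mathcal B_k$ with $A_\vartheta^+b\succ0$. This number does not change when the columns are multiplied by positive scalars.

For a symmetric matrix $Q$, let $E_k(Q)$ be the $k$-th elementary symmetric function of its eigenvalues. We use the following classical result.

**Lemma 2.1** [6, 9] *The function $E_k^{1/k}$ is concave on the cone of positive semidefinite matrices.*

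Put $d_\vartheta=\det(A_\vartheta^\top A_\vartheta)$. By the Cauchy–Binet formula,

$$g(t):=\sum_{\vartheta\in\mathcal B_k}d_\vartheta\prod_{i\in\vartheta}t_i=E_k\Big(\sum_{i}t_ia_ia_i^\top\Big), \tag{2.1}$$

so $\log g$ is concave on $\{t\in\mathcal R^n_+\mid g(t)>0\}$. Let $Z=g(1_\theta)$, and draw $\vartheta\in\mathcal B_k$ with probability $\mu(\vartheta)=d_\vartheta/Z$. This is volume sampling [4]. Set

$$p_i=\Pr(i\in\vartheta),\qquad h=-\sum_i p_i\log p_i .$$

Then $\sum_ip_i=k$. Each $p_i$ is positive, because a nonzero column extends to an independent set of size $k$. Statement (ii) below, with its proof, is the entropy inequality of Anari, Oveis Gharan and Vinzant [1].

**Lemma 2.2** *(i) $\mathrm{Cov}(1_\vartheta)\le\mathrm{diag}(p)$;*

*(ii) $\mathbb E\log d_\vartheta\le\log Z-h$.*

**Proof.** The Hessian of $\log g$ at $1_\theta$ has off-diagonal entries $\Pr(i,j\in\vartheta)-p_ip_j$ and diagonal entries $-p_i^2$. It therefore equals $\mathrm{Cov}(1_\vartheta)-\mathrm{diag}(p)$, and concavity gives (i).

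For (ii), let $t_i=1/p_i$ for $i\in\vartheta$ and $t_i=0$ otherwise. Then $\mathbb Et=1_\theta$ and $g(t)=d_\vartheta\prod_{i\in\vartheta}p_i^{-1}$. By Jensen's inequality, $\log Z\ge\mathbb E\log g(t)=\mathbb E\log d_\vartheta+h$. □

We shall draw $b$ from a Gaussian distribution adapted to the cone. Its covariance keeps the large eigenvalues of $AA^\top$ and raises the others to a common level. This splitting of the spectrum follows Nikolov's work on the largest simplex problem [12].

**Lemma 2.3** *After multiplying $A$ by a suitable positive scalar, there is a symmetric matrix $\Sigma$ such that*

$$\Sigma\ge I,\qquad \mathrm{tr}(\Sigma^{-1}AA^\top)=k,\qquad\det\Sigma\le Z. \tag{2.2}$$

**Proof.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $AA^\top$. Since the rank is at least $k$, we can scale $A$ so that $\sum_j\min\{1,\lambda_j\}=k$. Let $\Sigma$ have the same eigenvectors as $AA^\top$ and the eigenvalues $\max\{1,\lambda_j\}$. The first two relations in (2.2) follow.

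Let $l$ be the number of eigenvalues exceeding $1$. The others lie in $[0,1]$ and sum to the integer $k-l$. Hence $\lambda$ is a convex combination of vectors $(\lambda_1,\dots,\lambda_l,u)$, where $u$ is a $0$–$1$ vector with $k-l$ ones. At each of these vectors the $k$-th elementary symmetric function equals $\lambda_1\cdots\lambda_l=\det\Sigma$. Lemma 2.1, applied to diagonal matrices, gives $Z=E_k(AA^\top)\ge\det\Sigma$. □

**Proposition 2.4** *There is a Gaussian density $\gamma$ on $\mathcal R^m$ such that*

$$\int N_k(A,y)\gamma(y)\,dy\ge 2^{-k}e^h=\prod_i(2p_i)^{-p_i}.$$

**Proof.** Scale $A$ as in Lemma 2.3, which leaves $\mu$ and $p$ unchanged. Draw independently $\vartheta\sim\mu$ and standard Gaussian vectors $\xi\in\mathcal R^n$ and $\zeta\in\mathcal R^m$. Put $x_i=|\xi_i|/\sqrt{p_i}$ for $i\in\vartheta$ and $x_i=0$ otherwise, and define

$$b=Ax+(I-\Pi_\vartheta)\zeta. \tag{2.3}$$

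Given $\vartheta$, the vector $b$ lies almost surely in $\Omega_\vartheta=\{y\mid A_\vartheta^+y\succ0\}$. On this set its density is

$$f_\vartheta(y)=\frac{2^k\prod_{i\in\vartheta}\sqrt{p_i}}{(2\pi)^{m/2}\sqrt{d_\vartheta}}\exp\Big(-\frac12\sum_{i\in\vartheta}p_i(A_\vartheta^+y)_i^2-\frac12\|y-\Pi_\vartheta y\|_2^2\Big).$$

Writing $D=\mathbb E\log d_\vartheta$, we obtain

$$\mathbb E\log f_\vartheta(b)=k\log2-\frac h2-\frac D2-\frac m2\log(2\pi e),\qquad\mathbb E\log\mu(\vartheta)=D-\log Z. \tag{2.4}$$

Next we bound the covariance of $b$. Let $P=\mathrm{diag}(p)$. Conditioning on $\vartheta$ and using Lemma 2.2(i), we have

$$\mathrm{Cov}(x)=\Big(1-\frac2\pi\Big)I+\frac2\pi P^{-1/2}\,\mathrm{Cov}(1_\vartheta)\,P^{-1/2}\le I .$$

The second term of (2.3) has mean zero given $(\vartheta,\xi)$, so $\mathrm{Cov}(b)\le AA^\top+\mathbb E(I-\Pi_\vartheta)$. Each projector $I-\Pi_\vartheta$ has trace $m-k$. Thus (2.2) yields

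$$\mathrm{tr}\big(\Sigma^{-1}\mathrm{Cov}(b)\big)\le k+(m-k)=m.$$

Let $\gamma$ be the Gaussian density with mean $\mathbb Eb$ and covariance $\Sigma$. The last inequality and $\det\Sigma\le Z$ give

$$\mathbb E\log\gamma(b)\ge-\frac m2\log(2\pi e)-\frac12\log Z. \tag{2.5}$$

Since $f_\vartheta$ is positive throughout $\Omega_\vartheta$,

$$\int N_k(A,y)\gamma(y)\,dy=\sum_{\vartheta\in\mathcal B_k}\int_{\Omega_\vartheta}\gamma(y)\,dy=\mathbb E\,\frac{\gamma(b)}{\mu(\vartheta)f_\vartheta(b)} .$$

By Jensen's inequality, (2.4) and (2.5), the logarithm of this quantity is at least

$$\frac12(\log Z-D)+\frac h2-k\log2.$$

By Lemma 2.2(ii), this is at least $h-k\log2$. □

It remains to control $p$ by rescaling the columns. When $m=k$, this step is the familiar passage to radial isotropic position [3, 5].

**Theorem 2.5** *Let $A$ have nonzero columns and rank at least $k$, and let $q$ lie in the convex hull of $\{1_\vartheta\mid\vartheta\in\mathcal B_k\}$. Then, with $0^0=1$,*

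$$N_k(A)\ge\prod_i(2q_i)^{-q_i}. \tag{2.6}$$

*In particular, if every $k$ columns of $A$ are linearly independent, then $N_k(A)\ge(n/(2k))^k\ge(2e)^{-k}\binom nk$.*

**Proof.** Consider the smooth function $\psi(u)=\log g(e^{u_1},\dots,e^{u_n})-q^\top u$. Since $q^\top u\le\max_{\vartheta\in\mathcal B_k}1_\vartheta^\top u$, it is bounded below by $\min_{\vartheta\in\mathcal B_k}\log d_\vartheta$. For $\delta>0$, the function $\psi(u)+\delta\sqrt{1+\|u\|_2^2}$ therefore has a minimizer, and there $\|\nabla\psi(u)\|_2\le\delta$.

Now $\nabla\psi(u)=p(u)-q$, where $p(u)$ is the vector $p$ belonging to the matrix with columns $e^{u_i/2}a_i$. This matrix has the same positive sets as $A$. Applying Proposition 2.4 to it and letting $\delta\to0$ proves (2.6). For the last statement, take $q_i=k/n$ and use $\binom nk\le(en/k)^k$. □

The constant $2$ in (2.6) cannot be improved in this generality.

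**Example 1:** Let $m\ge k$ and $n=2kl$. Let the columns of $A$ be $l$ copies of each of the first $k$ coordinate vectors and $l$ copies of each of their negatives. The members of $\mathcal B_k$ take one column from each axis, so $q_i=k/n$ is admissible. Such a set is positive exactly when each chosen column has the sign of the corresponding coordinate of $b$. Hence $N_k(A)=l^k=(n/(2k))^k$. The columns in this example are dependent.

For block diagonal matrices of full column rank, the least squares problems separate into blocks, and so

$$N(A\oplus A')=N(A)N(A'). \tag{2.7}$$

**Theorem 2.6** *Every full-column-rank matrix $A$ with $n$ columns satisfies $N(A)\ge e^{n/(2e)}$.*

**Proof.** Apply Theorem 2.5 to the direct sum of $l$ copies of $A$, with $l$ large and $k=\lfloor nl/(2e)\rfloor$. By (2.7),

$$N(A)^l\ge\Big(\frac{nl}{2k}\Big)^k\ge e^k\ge e^{nl/(2e)-1}.$$

Take $l$-th roots and let $l\to\infty$. □

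**Remark 2.7** Exponential counts also occur outside the two cases $A^\top b\preceq0$ and $A^+b\succeq0$ in which the algorithm of [8] stops at once. For $n\ge2$, choose $b$ with at least $e^{(n-1)/(2e)}$ positive sets among the first $n-1$ columns. One of these sets is nonempty, so $a_i^\top b>0$ for some $i<n$. Subtracting a large multiple of $a_n-\Pi_{\theta\setminus\{n\}}a_n$ from $b$ preserves both properties and makes $(A^+b)_n$ negative.

## 3. Cones with few positive faces

Let $n\ge2$ and $s=\lceil\sqrt n\rceil$. Fix $U\in\mathcal R^{n\times n}$ whose entries are algebraically independent over $\mathbb Q$, and put

$$A(\varepsilon)=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)\,U,\qquad0<\varepsilon<1. \tag{3.1}$$

Let $U^{(r)}$ consist of the first $r$ rows of $U$. Any $r$ of its columns are independent. Define

$$\omega(U)=\max_{1\le r\le n}\ \max_{y\in\mathcal R^r}\ \big|\{\vartheta\subseteq\theta\mid|\vartheta|=r,\ (U^{(r)}_\vartheta)^{-1}y\succ0\}\big| .$$

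We shall prove that $N(A(\varepsilon))$ and $\omega(U)$ agree up to a subexponential factor when $\varepsilon$ is small. The difficulty is that $b$ may depend on $\varepsilon$ in any way. The number $\omega(U)$ itself is controlled by the upper bound theorem.

**Lemma 3.1** [10] *A polytope of dimension $d\ge1$ with $l$ facets has at most*

$$\binom{l-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{l-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

*vertices.*

Since $\binom ij\varphi^{-j}\le(1+\varphi^{-1})^i=\varphi^i$, this number is at most $2\varphi^l$. The sets counted by $\omega(U)$ are supports of distinct vertices of $\{x\succeq0\mid U^{(r)}x=y\}$. One further inequality makes this polyhedron bounded without removing a vertex. Therefore

$$1\le\omega(U)\le2\varphi^{n+1}. \tag{3.2}$$

Call a subspace of codimension $c$ *generic* if, after permuting coordinates, it is $\ker(I_c,X)$ for a matrix $X$ with algebraically independent entries. Its orthogonal complement $\ker(-X^\top,I)$ is then also generic. Any $c$ columns of $(I_c,X)$ are independent, so every nonzero vector of the subspace has more than $c$ nonzero entries.

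The next proof adapts the argument of Zyablov and Pinsker [16] for list decoding of random linear codes.

**Lemma 3.2** *Let $C$ be a generic subspace of codimension $c$ in a coordinate space of dimension at most $n$. Each coset of $C$ contains at most $n^s$ vectors with at most $c-s$ nonzero entries.*

**Proof.** Suppose that such vectors exist. Let $\Lambda$ be their affine hull, let $l=\dim\Lambda$, and choose affinely independent vectors $v_0,\dots,v_l$ among them. Their entries generate a field $K$ of transcendence degree at most $(l+1)(c-s)$ over $\mathbb Q$.

Let $d=\dim C$. A vector of $C=\ker(I_c,X)$ is determined by its last $d$ coordinates. Hence the relations $(I_c,X)(v_j-v_0)=0$ impose $l$ independent affine equations over $K$ on each row of $X$. Comparing transcendence degrees gives

$$cd\le(l+1)(c-s)+c(d-l).$$

Thus $(l+1)s\le c\le n$, and $l<s$.

Each vector being counted is the only point of $\Lambda$ vanishing on its zero set, because nonzero vectors of $C$ have more than $c$ nonzero entries. Some $l$ of these vanishing conditions already determine it within $\Lambda$. There are at most $n^l\le n^s$ choices of $l$ coordinates. □

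Now fix $1\le r<n$. For index sets $\alpha\subseteq\beta\subseteq\theta$, write

$$\Gamma=\beta\setminus\alpha,\qquad\rho=r-|\alpha|,\qquad\sigma=|\beta|-r .$$

Suppose that $\rho,\sigma\ge1$, and choose an $r$-set $\tau$ with $\alpha\subseteq\tau\subseteq\beta$. With column blocks indexed by $\alpha$ and $\Gamma$,

$$(U^{(r)}_\tau)^{-1}U^{(r)}_\beta=\begin{pmatrix}I&*\\0&H\end{pmatrix},\qquad H=(I_\rho,X). \tag{3.3}$$

The entries of $U^{(r)}_\tau$ and $(U^{(r)}_\tau)^{-1}U^{(r)}_{\beta\setminus\tau}$ generate the same field as those of $U^{(r)}_\beta$, and are equal to them in number. So they are algebraically independent, and $C=\ker H\subseteq\mathcal R^\Gamma$ is generic of codimension $\rho$. Its complement $C^\perp$ has codimension $\sigma$. Two facts follow directly from (3.3):

(a) If $U^{(r)}z=0$ and $z$ is supported in $\beta$, then $z_\Gamma\in C$, and $z_\Gamma=0$ implies $z=0$.

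(b) If $v$ lies in the row space of $U^{(r)}$ and $v_\alpha=0$, then $v_\Gamma\in C^\perp$, and $v_\Gamma=0$ implies $v=0$.

Put $M=\omega(U)(n+1)^{3s}$.

**Lemma 3.3** *Fix a coset of $C=\ker H$. At most $M$ subsets of $\Gamma$ of size $\rho+s$ contain the support of a nonnegative vector of this coset with more than $\rho-s$ nonzero entries.*

**Proof.** Write the coset as $\{x\mid Hx=y\}$, and choose one such vector $x$ for each subset being counted. Take $y'=y+H\eta$, where $\eta\succ0$ is small and $y'$ is not in the span of fewer than $\rho$ columns of $H$. Call a $\rho$-set $B\subseteq\Gamma$ *feasible* if $H_B^{-1}y'\succ0$.

There are at most $\omega(U)$ feasible sets. Indeed, extend $y'$ by sufficiently large entries in the first row block of (3.3). With this right-hand side, the columns $\alpha\cup B$ give a positive solution for every feasible $B$.

Let $J$ be the support of one of the chosen vectors $x$. We claim that some feasible $B$ satisfies $|B\cap J|=\min\{\rho,|J|\}$.

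If $|J|\ge\rho$, then $y$ is an interior point of $cone(H_J)$. So is $y'$, and Carathéodory's theorem gives a feasible $B\subseteq J$.

If $|J|<\rho$, apply Carathéodory's theorem modulo the range of $H_J$. It gives $H\eta=H_Ju+H_{J'}u'$, where $u'\succeq0$, the set $J'$ is disjoint from $J$, and the columns in $J\cup J'$ are independent. As $u=O(\|\eta\|_2)$, we have $x_J+u\succ0$ for small $\eta$. Hence $y'\in cone(H_{J\cup J'})$, and $B=J\cup J'$ is feasible by the choice of $y'$.

Each subset being counted therefore arises from a feasible set by deleting at most $s$ indices and adding at most $2s$. There are at most $(n+1)^{3s}$ possible symmetric differences. □

Call a family $\mathcal F$ of $k$-subsets of $\theta$ *persistent* if there are sequences $\varepsilon_j\to0$ and $b_j\in\mathcal R^n$ such that every member of $\mathcal F$ is positive for every pair $(A(\varepsilon_j),b_j)$.

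Fix such a family with $k>s$, and let $r=k-s$. A *box* is a pair $\alpha\subseteq\beta\subseteq\theta$ with $|\beta|\ge k$. Its *weight* is $\rho\sigma$, and $f(\alpha,\beta)$ denotes the number of $\vartheta\in\mathcal F$ with $\alpha\subseteq\vartheta\subseteq\beta$. A *proper sub-box* is a different box $(\alpha',\beta')$ with $\alpha\subseteq\alpha'\subseteq\beta'\subseteq\beta$. Note that $\sigma\ge s$ for every box.

**Proposition 3.4** *For every box $(\alpha,\beta)$ with $\rho\ge1$, there is a list of at most $n^{2s}$ proper sub-boxes $(\alpha',\beta')$ such that*

$$f(\alpha,\beta)\le2M+\sum f(\alpha',\beta'),$$

*and all but at most one of them have weight at most $\rho\sigma/2$.*

**Proof.** Among the members $\vartheta$ of $\mathcal F$ in the box, discard those for which $\vartheta\setminus\alpha$ contains the support of a nonzero nonnegative vector of $C$. Such a vector has more than $\rho$ nonzero entries, so Lemma 3.3 shows that at most $M$ sets are discarded.

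Let $\mathcal G$ be the remaining family. If it is empty or lies in one proper sub-box, we are done. Otherwise its intersection is $\alpha$ and its union is $\beta$. In particular, $|\mathcal G|\ge2$.

We work along the sequence $(\varepsilon_j,b_j)$ and omit the index $j$. Write $A=A(\varepsilon)$. For $\vartheta\in\mathcal G$, let $x^\vartheta\in\mathcal R^n$ be $A_\vartheta^+b$ extended by zeros, and let

$$w^\vartheta=\varepsilon^{-2r-1}A^\top(Ax^\vartheta-b).$$

Then $x^\vartheta\succeq0$ has support $\vartheta$, and $w^\vartheta$ vanishes on $\vartheta$. Let $\delta>0$ be the diameter of the set of points $(x^\vartheta,w^\vartheta)$, $\vartheta\in\mathcal G$. After passing to a subsequence, all the normalized differences

$$(z,v)=\delta^{-1}\big(x^\vartheta-x^{\vartheta'},\,w^\vartheta-w^{\vartheta'}\big),\qquad\vartheta,\vartheta'\in\mathcal G,$$

converge, and at least one limit is nonzero. By (3.1),

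$$(U^{-\top}v)_i=\varepsilon^{2i-2r-1}(Uz)_i\qquad(1\le i\le n).$$

Since $z$ and $v$ are bounded, $(Uz)_i\to0$ for $i\le r$ and $(U^{-\top}v)_i\to0$ for $i>r$. Also $z$ is supported in $\beta$ and $v_\alpha=0$. Thus every limit satisfies the hypotheses of (a) and (b).

For each $i\in\Gamma$, some member of $\mathcal G$ has $x_i^\vartheta=0$ and some member has $w_i^\vartheta=0$. Consequently the limits

$$\bar x^\vartheta=\lim\delta^{-1}x^\vartheta_\Gamma,\qquad\bar w^\vartheta=\lim\delta^{-1}w^\vartheta_\Gamma$$

exist. By (a) and (b), they have the following properties.

1. The vectors $\bar x^\vartheta$ lie in one coset of $C$. Each is nonnegative and supported in $\vartheta\setminus\alpha$.
2. The vectors $\bar w^\vartheta$ lie in one coset of $C^\perp$. Each is supported in $\beta\setminus\vartheta$, a set of size $\sigma-s$.
3. The pairs $(\bar x^\vartheta,\bar w^\vartheta)$ are not all equal.

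No pair equals $(0,0)$. Otherwise the two cosets would be $C$ and $C^\perp$. Every $\bar x^\vartheta$ would then vanish by the definition of $\mathcal G$, and every $\bar w^\vartheta$ would vanish because its support is too small. This contradicts property 3.

By Lemma 3.3, at most $M$ members of $\mathcal G$ have $|\mathrm{supp}\,\bar x^\vartheta|>\rho-s$. Among the other members, Lemma 3.2 allows at most $n^s$ values of $\bar x^\vartheta$ and at most $n^s$ values of $\bar w^\vartheta$. The members with a given pair $(\bar x,\bar w)$ lie in the proper sub-box

$$\big(\alpha\cup\mathrm{supp}\,\bar x,\ \ \beta\setminus\mathrm{supp}\,\bar w\big).$$

This proves the inequality.

Finally, two distinct values of $\bar x$ differ in more than $\rho$ coordinates, so at most one has support of size at most $\rho/2$. Likewise, at most one value of $\bar w$ has support of size at most $\sigma/2$. With at most one exception, each pair therefore halves $\rho$ or $\sigma$. □

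**Theorem 3.5** *Let $n\ge2$, and let $U\in\mathcal R^{n\times n}$ have algebraically independent entries. For all sufficiently small $\varepsilon>0$,*

$$\omega(U)\le N(A(\varepsilon))\le\Delta_n\,\omega(U),$$

*where $\Delta_n=(n+1)^{3s+1}(4n^{2s+1})^{\lceil2\log_2n\rceil}=\exp\big(O(\sqrt n\log^2n)\big)$.*

**Proof.** For the lower bound, let $r$ and $y$ attain $\omega(U)$, and take $b=(\varepsilon y_1,\dots,\varepsilon^ry_r,0,\dots,0)^\top$. Suppose that $x=(U^{(r)}_\vartheta)^{-1}y\succ0$. Then $\|b-A(\varepsilon)_\vartheta x\|_2=O(\varepsilon^{r+1})$, while the smallest singular value of $A(\varepsilon)_\vartheta$ is at least a positive constant times $\varepsilon^r$. Hence $A(\varepsilon)_\vartheta^+b=x+O(\varepsilon)$, which is positive for small $\varepsilon$.

For the upper bound, note that there are only finitely many families of subsets of $\theta$. For all small $\varepsilon$, the family of positive $k$-sets is therefore persistent, whatever $b$ and $k$ are. It suffices to bound the size of a persistent family $\mathcal F$. If $k\le s$, then $|\mathcal F|\le n^s\le M$.

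Let $k>s$, and let $F_l$ be the maximum of $f$ over boxes of weight less than $2^l$. A box of weight less than $1$ has $|\alpha|\ge r=k-s$, so $F_0\le n^s\le M$.

For $l\ge1$, apply Proposition 3.4, then apply it again to the exceptional sub-box, and continue until there is none or it has $\rho\le0$. Each step decreases $|\beta\setminus\alpha|$, so there are at most $n$ steps. Thus

$$F_l\le n\big(2M+n^{2s}F_{l-1}\big)+M,$$

and induction gives $F_l\le M(4n^{2s+1})^l$. The box $(\emptyset,\theta)$ has weight less than $n^2$. Taking $l=\lceil2\log_2n\rceil$ and summing over the $n+1$ values of $k$ completes the proof. □

**Corollary 3.6** *The limit $\lim_{n\to\infty}\nu(n)^{1/n}$ exists and lies in $[e^{1/(2e)},\varphi]$.*

**Proof.** By (2.7), $\nu(n+n')\le\nu(n)\nu(n')$, so the limit exists by Fekete's lemma. Theorem 2.6, Theorem 3.5 and (3.2) give $e^{n/(2e)}\le\nu(n)\le2\Delta_n\varphi^{n+1}$. □

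**Remark 3.7** The bound $N(A)\le2\Delta_n\varphi^{n+1}$ also holds for some integer matrices. By the Tarski–Seidenberg theorem, the invertible matrices satisfying it form a semialgebraic set defined over $\mathbb Q$. For small rational $\varepsilon$, this set contains $A(\varepsilon)$, at which no nonzero rational polynomial vanishes. It therefore contains a neighbourhood of $A(\varepsilon)$, and hence a rational matrix, whose denominators can be cleared.

## 4. Conclusion

On every cone with $n$ linearly independent generators, some vector has at least $e^{n/(2e)}$ positive faces. Counting all positive faces therefore cannot give a subexponential iteration bound, valid for all $b$, on any family of such cones. On the other hand, the cones (3.1) with small $\varepsilon$ have at most $\varphi^{n+o(n)}$ positive faces for every $b$, an exponentially small fraction of their $2^n$ faces.

The exact value of the limit in (1.3) is not determined here. By Theorem 3.5, generic matrices with $\omega(U)\le c^{n}$ for some $c<\varphi$ and infinitely many $n$ would improve the upper bound. We also do not know whether the factor $2$ in $(n/(2k))^k$, which is necessary in Example 1, can be reduced for matrices of full column rank.

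## References

[1] Anari N., Oveis Gharan S. and Vinzant C., Log-concave polynomials I: entropy and a deterministic approximation algorithm for counting bases of matroids, (2018), arXiv:1807.00929.

[2] Bárány I., A generalization of Carathéodory's theorem, Discrete Mathematics, 40(1982), 141-152.

[3] Barthe F., On a reverse form of the Brascamp-Lieb inequality, Inventiones Mathematicae, 134(1998), 335-361.

[4] Deshpande A., Rademacher L., Vempala S. and Wang G., Matrix approximation and projective clustering via volume sampling, Theory of Computing, 2(2006), 225-247.

[5] Forster J., A linear lower bound on the unbounded error probabilistic communication complexity, Journal of Computer and System Sciences, 65(2002), 612-625.

[6] Gårding L., An inequality for hyperbolic polynomials, Journal of Mathematics and Mechanics, 8(1959), 957-965.

[7] Gromov M., Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry, Geometric and Functional Analysis, 20(2010), 416-526.

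[8] Li C. and Zhang S., Orthogonal projection algorithm for projecting onto a finitely generated cone, preprint.

[9] Marcus M. and Lopes L., Inequalities for symmetric functions and Hermitian matrices, Canadian Journal of Mathematics, 9(1957), 305-312.

[10] McMullen P., The maximum numbers of faces of a convex polytope, Mathematika, 17(1970), 179-184.

[11] Morris W. D. and Lawrence J., Geometric properties of hidden Minkowski matrices, SIAM Journal on Matrix Analysis and Applications, 10(1989), 229-232.

[12] Nikolov A., Randomized rounding for the largest simplex problem, (2014), arXiv:1412.0036.

[13] Norin, (2026), as reported in: Asymptotically sharp bounds for the number of Tverberg partitions, arXiv:2612.22686.

[14] Pang J. S. and Chandrasekaran R., Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, Mathematical Programming Study, 25(1985), 13-27.

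[15] Siersma D., Critical point theory for the distance function on PL-spaces, (2026), arXiv:2610.13297.

[16] Zyablov V. V. and Pinsker M. S., List concatenated decoding, Problemy Peredachi Informatsii, 17:4(1981), 29-33.
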